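# WHICH WINDOWS CAN SMOOTH THE NAIVE ESTIMATOR OF THE FAILURE RATE?

Claude

*Autonomous unpublished manuscript*

We determine how far the conditions on the window can be relaxed in the limit theorem of Sethuraman and Singpurwalla (1981) for the smoothed naive estimate of a failure rate. We consider nonnegative band-limited windows, densities that are positive and Lipschitz near the interval of estimation, and bandwidths of order $n^{-\gamma}$, $0<\gamma<1$. The double exponential law for the global deviation holds, with a centering of the usual size, if and only if the window is square integrable and satisfies an explicit concentration condition. Every bounded measurable window qualifies, although for some of them the estimates of Rice and Rosenblatt are not uniformly consistent. For a qualifying window with $L^2$ modulus of continuity $o(1/\log(1/t))$, the centering is distribution-free. An example shows that $o$ cannot be replaced by $O$.

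*Key words and phrases.* Failure rate, spacings, uniform confidence bands, maximal function, maxima of Gaussian processes.

## 1. Introduction and summary

Consider a random sample $X_1,\dots,X_n$ of lifetimes with distribution function $F$, density $f$, survival function $\bar F=1-F$ and failure rate $r=f/\bar F$. Write $\bar F_n$ for the empirical survival function and put $X_{(0)}=0$. The *naive estimate* $r_n$ of Grenander (1956) equals $[(n-i+1)(X_{(i)}-X_{(i-1)})]^{-1}$ on $[X_{(i-1)},X_{(i)})$ and vanishes beyond $X_{(n)}$.

By a *window* we mean any Borel function $w\ge0$ of integral one that vanishes outside $[-1,1]$. Put
$$\bar r_n(x)=\frac1{b_n}\int w\Big(\frac{x-s}{b_n}\Big)r_n(s)\,ds,$$
and define $r_n^*$ by the same formula with $r$ in place of $r_n$. The *global deviation* is
$$\bar M_n=\sup_{b_n\le x\le K}\Big(\frac{nb_n\bar F(x)}{r(x)}\Big)^{1/2}|\bar r_n(x)-r_n^*(x)|.$$

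Sethuraman and Singpurwalla (1981) obtained a double exponential limit for $\bar M_n$ by comparing $\bar r_n$ with a kernel estimate of Rice and Rosenblatt (1976). Their comparison requires a bounded window with an integrable derivative. We ask which windows are really allowed. Throughout we assume:

(F) For some $K'>K$, the density $f$ is positive and Lipschitz on $[0,K']$, and $\bar F(K')>0$.

(B) For some $0<\gamma<1$, the sequence $n^\gamma b_n$ is bounded away from $0$ and $\infty$.

Define
$$\lambda=\int w^2,\qquad \mu(t)=\sup_y\frac1t\int_y^{y+t}w,\qquad p=\frac{4-2\gamma}{1-\gamma},\qquad \beta_n=\Big(\frac{2\log(K/b_n)}{\lambda}\Big)^{1/2}.$$
The relevant condition on the window is

(W) $\lambda<\infty$, and $\mu(t)=o\big(t^{-1/p}(\log(1/t))^{1/2}\big)$ as $t\downarrow0$.

**THEOREM 1.1.** *Under* (F) *and* (B), *the following are equivalent for any window.*

(a) *Condition* (W) *holds.*

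(b) *$\lambda<\infty$, and there are constants $\alpha_n\sim(2\lambda\log(1/b_n))^{1/2}$, possibly depending on $F$, such that for all real $z$,*
$$P\{\beta_n(\bar M_n-\alpha_n)\le z\}\to\exp(-2e^{-z}).\tag{1.1}$$

(c) *For some finite constant $C$, $P\{\bar M_n\le C(\log n)^{1/2}\}\to1$.*

No smoothness of $w$ is needed. By Hölder's inequality, every window in $L^p$ satisfies (W). No smaller exponent suffices, since a window proportional to $|u|^{-q}$ satisfies (W) exactly when $q\le1/p$. For $\gamma=1/5$ the critical exponent is $p=9/2$. The obstruction is the shortest spacing, which puts mass of order $1/n$ on an interval of length of order $n^{-2}$.

The theorem cannot be obtained through the Rice–Rosenblatt estimates. Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$, and let
$$E=\{u\in[-1,1]: \big||u|-q_j\big|\ge8^{-j}\text{ for all }j\},\qquad w=1_E/|E|.$$
The set $E$ is closed, nowhere dense and of positive measure. The three Rice–Rosenblatt estimates are weighted sums of the terms $w((x-X_i)/b_n)$. For every sample they therefore vanish off the nowhere dense set $\bigcup_i(X_i+b_nE)$, and so they are uniformly consistent on no subinterval of $[0,K]$. Yet $\bar r_n$ obeys (1.1).

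In Section 2 we bound the influence of one observation on $\bar r_n$ by the Hardy–Littlewood maximal function of the window. Section 3 proves that (a) implies (b), and Section 4 gives the lower bounds that complete Theorem 1.1. In Section 5 we find the threshold for a distribution-free centering and construct confidence bands. In general $\alpha_n$ is not given in closed form.

The limit law for kernel estimates goes back to Bickel and Rosenblatt (1973), and Yandell (1983) treated censored failure rates. Later work on uniform rates and bands assumes that the kernel has bounded variation or generates a class of Vapnik–Chervonenkis type; see Deheuvels and Einmahl (2000), Giné and Guillou (2002), Einmahl and Mason (2005), and Chernozhukov, Chetverikov and Kato (2014). Wu and Wu (2020) obtain uniform consistency for bounded Riemann integrable kernels, and their Remark 2.1 describes the obstacle posed by Lebesgue integrable ones. These results concern estimates that are sums of point evaluations of the kernel. The example above shows that such estimates need some regularity, which $\bar r_n$ does not. Our proof uses the central limit theorem of Chernozhukov, Chetverikov and Kato (2017), and the inequality of Ehrhard (1983), a standard tool for Gaussian suprema (Lifshits, 1995).

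## 2. The influence of one observation

Write $b=b_n$ and $\mathcal X_m=\{X_1,\dots,X_m\}$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $F,w,K,K'$ and $\{b_n\}$. All estimates are for large $n$.

A finite set $\Pi\subset(0,\infty)$ cuts $[0,K']$ into closed intervals, its *gaps*; points beyond $K'$ are ignored. Let $I(s)$ be the gap containing $s$. For $g\in L^2[0,K']$ and $\epsilon\ge0$, let $\bar g(I)$ be the average of $g$ over an interval $I$, and set
$$\Psi_\epsilon(g;\Pi)=\sum_{\text{gaps }I,\ |I|\ge\epsilon}\bar g(I),\qquad g^*(t)=\sup\{|\bar g(I)|:t\in I\subset[0,K'],\ |I|\ge\epsilon\},$$
with $g^*=0$ beyond $K'$.

Let $D_t$ denote the change in a functional when $t$ is added to $\Pi$. One gap is replaced by two, and all three contain $t$. Hence
$$|D_t\Psi_\epsilon|\le3g^*(t),\qquad \|g^*\|_2\le C\|g\|_2,\tag{2.1}$$
the second bound being the Hardy–Littlewood maximal inequality. If $t$ falls in the gap $[s_0,s_1]$ at distance at least $\epsilon$ from its ends, then
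$$D_t\Psi_\epsilon=\frac{s_1-t}{s_1-s_0}\,\bar g[s_0,t]+\frac{t-s_0}{s_1-s_0}\,\bar g[t,s_1].\tag{2.2}$$

**LEMMA 2.1.** *Let $\Pi$ be fixed and $\Psi=\Psi_\epsilon(g;\Pi\cup\mathcal X_k)$. Then $\operatorname{Var}\Psi\le Ck\|g\|_2^2$ and*
$$P\{|\Psi-E\Psi|>y\}\le2\exp\Big(-\frac{cy^2}{k\|g\|_2^2+y\|g^*\|_\infty}\Big),$$
*with constants independent of $\epsilon$ and $\Pi$.*

PROOF. Let $\Delta_i$ be the difference between $\Psi$ and its value with $X_i$ deleted. The $i$th Doob martingale difference of $\Psi$ is $E(\Delta_i\mid X_1,\dots,X_i)-E(\Delta_i\mid X_1,\dots,X_{i-1})$. By (2.1), it is bounded by $6\|g^*\|_\infty$ and has conditional variance at most $9Eg^*(X_i)^2\le C\|g\|_2^2$. The variance bound follows, and the tail bound is the martingale Bernstein inequality of Freedman (1975). □

**LEMMA 2.2.** *Let $\ell=n^{-1}\log^2n$ and $m\in\{n-2,n\}$. If $g$ vanishes outside $[\ell,K'-\ell]$, then*
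$$\Big|E\Psi_\epsilon(g;\mathcal X_m)-n\int gf\Big|\le C(n^2\epsilon+\log^4n)\|g\|_1 .$$

PROOF. We have $\Psi_\epsilon=\int g(s)|I(s)|^{-1}1\{|I(s)|\ge\epsilon\}\,ds$. Write $I(s)=[s-u,s+v]$ and $\theta=nf(s)$. The event $\max(u,v)\ge\ell$ has probability at most $2e^{-c\log^2n}$, and on it $|I(s)|^{-1}\le1/\ell$. For $u,v<\ell$ the joint density of $(u,v)$ is
$$m(m-1)f(s-u)f(s+v)\{1-F(s+v)+F(s-u)\}^{m-2}=\theta^2e^{-\theta(u+v)}\{1+O(n\ell^2)\}.$$
The integral of $\theta^2e^{-\theta(u+v)}/(u+v)$ over $u,v>0$, $u+v\ge\epsilon$, is $\theta e^{-\theta\epsilon}=\theta+O(n^2\epsilon)$. □

Suppose now that $\lambda<\infty$, and let $\omega(t)=\sup_{|s|\le t}\|w(\cdot+s)-w\|_2$. This tends to $0$ with $t$. For $x\in[b,K]$ and a function $v$, define on $[0,K']$
$$g_x^v(s)=v\Big(\frac{x-s}b\Big)\frac{\bar F(x)}{\bar F(s)f(x)^{1/2}},\qquad g_x=g_x^w.$$
The factor multiplying $v$ is $f(s)^{-1/2}\{1+O(|x-s|)\}$. Therefore
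$$\|g_x\|_1+\|g_x\|_2^2\le Cb,\qquad \|g_x-g_y\|_2\le Cb^{1/2}\{\omega(|x-y|/b)+b\}.\tag{2.3}$$
Covering a long interval by short ones gives
$$\mu(s)\le2\mu(t)\qquad(s\ge t).\tag{2.4}$$

Put
$$U_{m,\epsilon}(x)=(nb)^{-1/2}\Big\{\Psi_\epsilon(g_x;\mathcal X_m)-n\int g_xf\Big\}.$$
With probability tending to one, $(K+b,K')$ contains an observation. Then $r_n(s)=\{n\bar F_n(s)|I(s)|\}^{-1}$ almost everywhere on $[0,K+b]$. Since $g_x\ge0$ and $\sup_{[0,K']}|\bar F/\bar F_n-1|=O_P(n^{-1/2})$, we obtain
$$\bar M_n=\{1+O_P(n^{-1/2})\}\sup_x|U_{n,0}(x)|+O_P(b^{1/2}).\tag{2.5}$$

## 3. Asymptotic distribution of the global deviation

Assume (W). Fix $0<\delta<\frac12\min(\gamma,1-\gamma)$, to be reduced once more in Lemma 3.1, and put
$$\epsilon=n^{-2+\delta},\qquad \eta=\delta/(5p).$$
Since $(2-\gamma)/p=(1-\gamma)/2$, condition (W) and (2.4) give
$$\|g_x^*\|_\infty\le C\mu(\epsilon/b)\le n^{-4\eta}(nb)^{1/2}.\tag{3.1}$$

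At most $1+\#\{i:X_i\le\ell\}$ gaps meet $[0,\ell]$. Thus $E\Psi_\epsilon(g_x1_{[0,\ell]};\mathcal X_m)$ and $n\int_0^\ell g_xf$ are both at most $C\|g_x^*\|_\infty\log^2n$. Applying Lemma 2.2 to the rest of $g_x$ yields
$$\sup_x|EU_{m,\epsilon}(x)|\le n^{-\eta}\qquad(m=n-2,\ n).\tag{3.2}$$

Let $T_n=[b,K]\cap(b+n^{-10}\mathbb Z)$. An interval of length $t$ has $w$-mass at most $(\lambda t)^{1/2}$. So if $|x-y|\le n^{-10}$, a change of variables gives $|\int_I(g_x-g_y)|\le Cn^{-5}$ for every interval $I$. Summing over the at most $n+1$ gaps of length at least $\epsilon$, we find
$$|U_{m,\epsilon}(x)-U_{m,\epsilon}(y)|\le Cn^{-2}.\tag{3.3}$$
We may therefore replace suprema of $U_{m,\epsilon}$ by maxima over $T_n$.

The next lemma disposes of the *short* gaps, those of length less than $\epsilon$. Put $u_n=\frac12(2\lambda\log(1/b))^{1/2}$.

**LEMMA 3.1.** *If $\delta$ is small enough, then*
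$$P\Big\{\sup|U_{n,\epsilon}|\ge\tfrac32u_n,\ \ \sup|U_{n,0}|\ne\sup|U_{n,\epsilon}|\Big\}\to0.$$

PROOF. Let $J=U_{n,0}-U_{n,\epsilon}$. With probability tending to one, the two end gaps are not short. The probability that two short gaps lie within $2b$ of each other is $O(n^4\epsilon^2b+n^3\epsilon^2)=o(1)$. Also, with probability at least $1-Ca$, every gap has length at least $an^{-2}$. On these events,
$$\sup_x J(x)\le C(nb)^{-1/2}\mu\big(a/(n^2b)\big),$$
which is $o((\log n)^{1/2})$ for each fixed $a>0$, by (W). Hence $\sup J=o_P(u_n)$. It remains to show that, with probability tending to one, $|U_{n,\epsilon}|\le u_n$ wherever $J\ne0$.

We claim that for some $c_0>0$ not depending on $\delta$, uniformly in $y$,
$$P\Big\{\sup_{|x-y|\le2b}|U_{n-2,\epsilon}(x)|>u_n-1\Big\}\le n^{-c_0}.\tag{3.4}$$
Fix $h>0$, and choose at most $C/h$ of the relevant grid points so that each of the others is within $hb$ of a chosen one. By Lemma 2.1, (2.3) and (3.1), the centered process exceeds $u_n/3$ in absolute value at a chosen point with probability at most $2e^{-cu_n^2}$. Its increment from a grid point to the nearest chosen point exceeds $u_n/3$ with probability at most $2\exp[-cu_n^2/\{\omega(h)^2+o(1)\}]$. This is below $n^{-12}$ for a small $h$ that does not depend on $\delta$. A union bound, (3.2) and (3.3) prove (3.4).

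If the end gaps are not short and $J(x)\ne0$, then $|x-X_i|\le2b$ for some pair $X_i,X_j\le K'$ with $|X_i-X_j|<\epsilon$. Deleting this pair changes $U_{n,\epsilon}$ by less than $1$, by (2.1) and (3.1), and the other observations are independent of the pair. Summing (3.4) over pairs bounds the exceptional probability by $Cn^2\epsilon\,n^{-c_0}$. Take $\delta<c_0$. □

We next create independent blocks by freezing a small part of the sample. Let $k=\lfloor n^{1-\eta}\rfloor$ and $\nu=n-k$. Extend the sample to an infinite sequence, let $N$ be an independent Poisson variable of mean $\nu$, and put $\mathcal N=\mathcal X_N$. This is a Poisson process of intensity $\nu f$. Every square integrable functional $\Theta$ of $\mathcal N$ satisfies the Poincaré inequality (Last and Penrose, 2018, Theorem 18.7)
$$\operatorname{Var}\Theta\le\int E(D_t\Theta)^2\,\nu f(t)\,dt.\tag{3.5}$$

Call a set of $k$ points *regular* if its gaps have length at most $n^{-1+2\eta}$ and no subinterval of $[0,K']$ of length $b$ contains more than $n^{1-\eta/2}b$ of its points. Given a nonrandom regular set $\mathcal P$, let
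$$V_x(v)=(nb)^{-1/2}\{\Psi_\epsilon(g_x^v;\mathcal N\cup\mathcal P)-E\Psi_\epsilon(g_x^v;\mathcal N\cup\mathcal P)\}.$$
By (2.1) and (3.5),
$$\operatorname{Var}\Psi_\epsilon(g;\mathcal N\cup\mathcal P)\le Cn\|g\|_2^2.\tag{3.6}$$

**LEMMA 3.2.** *There are nonrandom regular sets $\mathcal P=\mathcal P_n$ such that*
$$\max_{x\in T_n}|U_{n,\epsilon}(x)-V_x(w)|=O_P(n^{-\eta/3}).$$

PROOF. Write $S_x(\Pi)=(nb)^{-1/2}\Psi_\epsilon(g_x;\Pi)$. Let $\mathcal Y$ be an independent sample of size $k$ from $F$. By binomial tail bounds, it is regular except with probability $O(n^{-2})$.

Given $\mathcal X_\nu$, the variables $S_x(\mathcal X_n)$ and $S_x(\mathcal X_\nu\cup\mathcal Y)$ have the same mean. By Lemma 2.1, except with probability $O(n^{-2})$, they differ for all $x\in T_n$ by at most
$$C\{(kn^{-1}\log n)^{1/2}+n^{-4\eta}\log n\}\le n^{-\eta/3}.$$

If $\mathcal Y$ is regular, points farther than $2b$ from $x$ have no effect on $S_x(\,\cdot\cup\mathcal Y)$. If also $|N-\nu|\le n^{1/2}\log n$, then
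$$|S_x(\mathcal X_\nu\cup\mathcal Y)-S_x(\mathcal N\cup\mathcal Y)|\le3(nb)^{-1/2}\sum_{|i-\nu|\le n^{1/2}\log n}g_x^*(X_i)1\{|X_i-x|\le2b\}.$$
The summands are independent, obey (3.1), and have mean at most $Cb^{1/2}\|g_x^*\|_2\le Cb$. By Chernoff's bound, except with probability $O(n^{-2})$, the right side is at most $C(b^{1/2}+n^{-4\eta})\log n\le n^{-\eta/3}$ for all $x\in T_n$.

By Fubini's theorem, some regular value $\mathcal P$ of $\mathcal Y$ satisfies
$$P\Big\{\max_{T_n}|S_x(\mathcal X_n)-S_x(\mathcal N\cup\mathcal P)|>2n^{-\eta/3}\Big\}\le Cn^{-2}.$$
Both variables have bounded variance, so their means differ by $O(n^{-\eta/3})$, uniformly in $x$. Now use (3.2). □

Fix these sets $\mathcal P$. We compare $V_x(v)$ with the linear statistic
$$Z_x(v)=\int_0^{K'}v\Big(\frac{x-s}b\Big)\frac{\mathcal N(ds)-\nu f(s)\,ds}{(\nu bf(s))^{1/2}} .$$

**LEMMA 3.3.** *If $v$ is Lipschitz and vanishes outside $[-2,2]$, then, with $C$ depending only on $F$ and $K'$,*
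$$\{\operatorname{Var}(V_x(v)-Z_x(v))\}^{1/2}\le C\Big\{\frac{\operatorname{Lip}(v)}{nb}+n^{-\eta}\|v\|_\infty\Big\}.$$

PROOF. Put $g=g_x^v$ and $\Theta=\Psi_\epsilon(g;\mathcal N\cup\mathcal P)-\int g\,d\mathcal N$. By regularity, $D_t\Theta=0$ when $|t-x|>3b$. If $t$ is at distance at least $\epsilon$ from the ends of its gap, (2.2) gives $|D_t\Theta|\le C\operatorname{Lip}(v)|I(t)|/b$, and $E|I(t)|^2\le Cn^{-2}$. The remaining $t$ form a set of expected length at most $Cn\epsilon$, on which $|D_t\Theta|\le C\|v\|_\infty$. By (3.5),
$$\frac{\operatorname{Var}\Theta}{nb}\le C\Big\{\frac{\operatorname{Lip}(v)^2}{(nb)^2}+\|v\|_\infty^2\frac{n^\delta}{nb}\Big\},$$
and $n^\delta/(nb)\le n^{-2\eta}$. Finally, $(nb)^{-1/2}g$ differs from the integrand of $Z_x(v)$ by a factor $1+O(b+k/n)$. □

Let $(G_x(v),\zeta_x(v))$ be a centered Gaussian family with the covariances of $(V_x(v),Z_x(v))$. It is linear in $v$. For $v$ vanishing outside $[-1,1]$, the process $\zeta_x(v)$ has the law of $\int v(x/b-t)\,dW(t)$, with $W$ a Wiener process, whatever $F$ may be. Write $G_x=G_x(w)$.

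Let $w_h$ be the convolution of $w$ with the triangular density on $[-h,h]$. Then $\|w-w_h\|_2\le\omega(h)$, $\|w_h\|_\infty\le h^{-1}$ and $\operatorname{Lip}(w_h)\le h^{-2}$. Take $h=n^{-\eta/3}$, apply Lemma 3.3 to $w_h$, and apply (3.6) and $\operatorname{Var}Z_x(v)\le\|v\|_2^2$ to $w-w_h$. This gives
$$\sup_x\{\operatorname{Var}(G_x-\zeta_x(w))\}^{1/2}\le C\{\omega(n^{-\eta/3})+n^{-\eta/3}\}.\tag{3.7}$$
In particular, $\operatorname{Var}G_x\to\lambda$ uniformly.

**LEMMA 3.4.** *There are constants $\alpha_n\sim(2\lambda\log(1/b))^{1/2}$ for which* (1.1) *holds with $\max_{T_n}|G_x|$ in place of $\bar M_n$.*

PROOF. By regularity of $\mathcal P$, $G_x$ and $G_y$ are uncorrelated when $|x-y|>3b$. Let $e_n=\sup_yE\max\{|G_x|:x\in T_n,\ |x-y|\le2b\}$. Choosing points as in the proof of (3.4), and using (2.3) and (3.6), we get for every fixed $h\in(0,1)$
$$e_n\le C(\log(2/h))^{1/2}+C\{\omega(h)+b\}(\log n)^{1/2}.$$
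Thus there are integers $q\to\infty$ with $q(e_n+1)=o((\log n)^{1/2})$.

Divide $[b,K]$ into consecutive cells of length $4b$, and classify them by their index modulo $q$. Some class contains the first maximizer of $|G_x|$ with probability at most $1/q$. Delete that class. The remaining cells form $b^{-1+o(1)}$ runs, whose maxima $M_j$ of $|G_x|$ are independent. It suffices to treat $\max_jM_j$.

Let $\sigma_j^2$ be the largest variance in run $j$, and let $m_j$ be the median of $M_j$. Uniformly in $j$, we have $\sigma_j^2\to\lambda$ and $m_j\le2qe_n=o((\log n)^{1/2})$. Put $\varphi_j(u)=\Phi^{-1}(P\{M_j\le u\})$, where $\Phi$ is the standard normal distribution function.

Ehrhard's inequality says that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski averaging. Hence $\varphi_j$ is concave. The Gaussian isoperimetric inequality gives $\varphi_j(u+y)\ge\varphi_j(u)+y/\sigma_j$ for $y\ge0$. A single coordinate gives $\varphi_j(u)\le u/\sigma_j$. Since $\varphi_j(m_j)=0$, for $u'>u>m_j$ we have
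$$\frac1{\sigma_j}\le\frac{\varphi_j(u')-\varphi_j(u)}{u'-u}\le\frac{\varphi_j(u)}{u-m_j}\le\frac{u}{\sigma_j(u-m_j)}.$$
For $u$ of exact order $(\log n)^{1/2}$, it follows that $\varphi_j(u)\sim u\lambda^{-1/2}$ and that these difference quotients tend to $\lambda^{-1/2}$, uniformly in $j$.

Let $\pi_j(u)=1-\Phi(\varphi_j(u))$ and define $\alpha_n$ by $\sum_j\pi_j(\alpha_n)=2$. In the above range $\log\pi_j(u)\sim-u^2/(2\lambda)$, so $\alpha_n\sim(2\lambda\log(1/b))^{1/2}$. By Mills' ratio, $\pi_j(\alpha_n+z/\beta_n)/\pi_j(\alpha_n)\to e^{-z}$ uniformly in $j$. As $\max_j\pi_j(\alpha_n)\to0$, the product $\prod_j\{1-\pi_j(\alpha_n+z/\beta_n)\}$ tends to $\exp(-2e^{-z})$. □

PROOF THAT (a) IMPLIES (b). Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) reads as follows after rescaling. Let $V^1,\dots,V^J$ be independent centered vectors in $\mathbb R^d$, with $J\ge4$ and $d\ge3$, and let $\theta\ge J^{-1/2}$. Suppose that each coordinate $x$ satisfies
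$$\sum_jE(V^j_x)^2\ge c,\qquad \sum_jE|V_x^j|^{2+i}\le\theta^i\quad(i=1,2),\qquad \max_jE\exp(|V_x^j|/\theta)\le2.$$
Then the probabilities of rectangles under $\sum_jV^j$ and under the centered Gaussian law with the same covariance differ by at most $C\{\theta^2\log^7(dJ)\}^{1/6}$, where $C$ depends only on $c$.

Let $V^j$ be the contribution of the $j$th gap of $\mathcal P$ to $(V_x(w))_{x\in T_n}$. These vectors are independent, and $cn^{1-2\eta}\le J\le n$. The number $N_j$ of points of $\mathcal N$ in that gap is Poisson with mean at most $Cn^{2\eta}$. By (3.1),
$$|V_x^j|\le Cn^{-4\eta}(N_j+n^{2\eta}).$$
Hence $E\exp(n^\eta|V_x^j|)\le2$. Moreover, the event $|V_x^j|>n^{-\eta}$ contributes less than any power of $1/n$ to the third and fourth moments. Since $\sum_jE(V_x^j)^2\to\lambda$ uniformly, the hypotheses hold with $\theta=Cn^{-\eta}$.

The conclusion of Lemma 3.4 therefore holds for $\max_{T_n}|V_x(w)|$. It passes to $\sup|U_{n,\epsilon}|$ by Lemma 3.2 and (3.3). Since $\alpha_n\sim2u_n$, it passes to $\sup|U_{n,0}|$ by Lemma 3.1, and then to $\bar M_n$ by (2.5). □

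## 4. Lower bounds

**THEOREM 4.1.** *Assume* (F), (B) *and $\lambda<\infty$. There are $c,C,a_0>0$ such that for every $0<a<a_0$,*
$$\liminf_{n\to\infty}P\Big\{\bar M_n\ge c(nb)^{-1/2}\mu\Big(\frac a{n^2b}\Big)-C\Big\}\ge ca.$$

PROOF. Put $\Delta=an^{-2}$. For $y\in[K/3,2K/3]$ and $y<y'\le y+\Delta$, (2.4) allows us to choose, measurably, a point $x(y,y')$ within $2b$ of $y$ such that
$$\bar g_{x(y,y')}[y,y']\ge c\mu(\Delta/b).$$
For $i\ne j$, let $A_{ij}$ be the event that:

1. $X_i\in[K/3,2K/3]$ and $0<X_j-X_i\le\Delta$;
2. no other observation lies in $[X_i,X_i+2\Delta]$;
3. the process $U_{n-2,0}$ formed from the other observations is at least $-C_1$ at $x(X_i,X_j)$.

By Lemmas 2.1 and 2.2 with $\epsilon=0$ and Chebyshev's inequality, $C_1$ can be chosen so that conditions 2 and 3 have conditional probability at least $1/2$, given any $(X_i,X_j)$ satisfying condition 1. Hence $P(A_{ij})\ge c\Delta$. Condition 1 alone gives $P(A_{ij}\cap A_{i'j'})\le C\Delta^2$ for distinct ordered pairs. By Bonferroni's inequality, $P(\bigcup A_{ij})\ge ca-Ca^2$.

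On $A_{ij}$, put $x=x(X_i,X_j)$, and insert first $X_i$ and then $X_j$ among the other observations. By (2.2), the first insertion does not decrease $\Psi_0(g_x;\cdot)$, and the second increases it by at least $\frac12\bar g_x[X_i,X_j]$. So $U_{n,0}(x)\ge c(nb)^{-1/2}\mu(\Delta/b)-C_1$. Now apply (2.5). □

For instance, if $w$ is proportional to $|u|^{-q}$ with $1/p<q<1/2$, then $\bar M_n\ge cn^{(2-\gamma)(q-1/p)}$ with probability bounded away from zero.

COMPLETION OF THE PROOF OF THEOREM 1.1. Clearly (b) implies (c). Assume (c).

Fix $0<h<1$ and smooth $r_n$ with the bounded function $w_h$. The resulting deviation at $x\in[2b,K/2]$ is an average of $\bar r_n-r_n^*$ over $[x-hb,x+hb]$. Its normalized supremum over $[2b,K/2]$ is therefore at most $(1+o(1))\bar M_n$. Section 3, applied to the window $2w_h(2\,\cdot)$ and the bandwidth $2b$, shows that this supremum is asymptotic in probability to $\|w_h\|_2(2\gamma\log n)^{1/2}$. Thus $\|w_h\|_2$ is bounded uniformly in $h$, and $\lambda<\infty$ by Fatou's lemma.

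Theorem 4.1 and (c) now give $\mu(a/(n^2b))\le C(nb\log n)^{1/2}$ for large $n$, with $C$ independent of $a\in(0,a_0)$. Given a small $t$, choose $n$ of order $(a/t)^{1/(2-\gamma)}$ with $a/(n^2b_n)\le t$. By (2.4),
$$\limsup_{t\downarrow0}\ \mu(t)\,t^{1/p}(\log(1/t))^{-1/2}\le Ca^{1/p}.$$
Letting $a\downarrow0$ proves (W). □

## 5. Distribution-free confidence bands

Let $\zeta(\theta)=\int w(\theta-t)\,dW(t)$. A centering that is known to the statistician requires slightly more than (W).

**THEOREM 5.1.** *Fix $K$ and a bandwidth sequence satisfying* (B).

(i) *Suppose that* (W) *holds and $\omega(t)=o(1/\log(1/t))$. Then $\zeta$ has a continuous version. For every $F$ satisfying* (F), *the limit* (1.1) *holds with $\alpha_n$ equal to the $e^{-2}$-quantile of $\sup_{1\le\theta\le K/b_n}|\zeta(\theta)|$.*

(ii) *There are a continuous symmetric window with $\omega(t)=O(1/\log(1/t))$ and two exponential distributions such that no sequence $\alpha_n$ satisfies* (1.1) *under both.*

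PROOF OF (i). By (3.7), $\max_{T_n}|G_x-\zeta_x(w)|=o_P((\log n)^{-1/2})$. Increments of $\zeta$ over a distance $t$ have standard deviation at most $\omega(t)$. Chaining along grids of mesh $n^{-9\cdot2^j}$, $j\ge0$, gives a continuous version. It also bounds the expected oscillation of $\zeta$ on $[1,K/b]$, over distances at most $n^{-9}$, by
$$C\sum_{j\ge0}\omega(n^{-9\cdot2^j})(2^j\log n)^{1/2}=o((\log n)^{-1/2}).$$
Hence the conclusion of Lemma 3.4 holds for $\sup|\zeta|$, with the same constants as for $\bar M_n$. Those constants therefore differ from the stated quantile by $o(1/\beta_n)$. □

PROOF OF (ii). We give the window an oscillating component whose wavelength is comparable with the spacings. A dense sample resolves this component, while a sparse sample averages it out.

Let $\psi$ be smooth, nonzero and supported in $[1/4,3/4]$, with $0\le\psi\le1/4$. Put $\chi_R(u)=\psi(|u|)\cos(Ru^2)$. Then $\operatorname{Lip}(\chi_R)\le CR$ for $R\ge1$, and $\|\chi_R\|_2^2\to\int\psi^2$ as $R\to\infty$. Integration by parts gives, for every interval $I$ and $0<|s|\le1/8$,
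$$\Big|\int_I\chi_R\Big|\le\frac CR,\qquad\Big|\int\chi_R(u)\chi_R(u+s)\,du\Big|\le\frac C{R|s|},\tag{5.1}$$
with $C$ depending only on $\psi$.

For a constant $\vartheta>0$ to be fixed below, choose $n_j$ so that the numbers $R_j=\vartheta n_jb_{n_j}$ satisfy $R_1\ge e^2$ and $\log R_{j+1}\ge R_j$. Put $a_j=1/\log R_j$ and
$$w(u)=(1-u^2)_++\sum_ja_j\chi_{R_j}(u).$$
We omit the normalizing factor, which only rescales the assertion. Since $\sum a_j\le1$, this function is nonnegative and continuous. It is symmetric, and
$$\omega(t)\le C\Big\{t+\sum_ja_j\min(1,R_jt)\Big\}=O(1/\log(1/t)).$$

From now on $n=n_j$, $R=R_j$, $a=a_j$ and $\chi=\chi_R$. Write $w=v+a\chi+v'$, where $v$ consists of the terms preceding $a\chi$. Then $\|v\|_\infty\le2$, $\operatorname{Lip}(v)\le C\log n$ and $\|v'\|_\infty\le2/R$. By Lemma 3.3 and (3.6), for each fixed exponential $F$,
$$\max_{T_n}|G_x-\zeta_x(v)-aG_x(\chi)|=o_P(1/\log n).\tag{5.2}$$
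Let $S=\max_{T_n}|\zeta_x(v)|$, whose law does not depend on $F$. We shall use the fact that centered Gaussian variables indexed by $T_n$, with standard deviations at most $\sigma$, are all at most $5\sigma(\log n)^{1/2}$ in absolute value, with probability tending to one.

*The dense sample.* For each $y\in T_n$, choose $m\asymp R^{1/4}$ points of $T_n$ within $bR^{-1/2}$ of $y$ and at mutual distances at least $bR^{-3/4}$. By (5.1), the corresponding variables $\zeta_x(\chi)$ have correlations at most $\varrho=CR^{-1/4}$. By Slepian's inequality, their maximum is stochastically at least
$$\|\chi\|_2\Big\{\varrho^{1/2}\xi_0+(1-\varrho)^{1/2}\max_{1\le i\le m}\xi_i\Big\},$$
with independent standard normal $\xi_i$. The expression in braces is below $\frac12(\log m)^{1/2}$ with probability at most $e^{-1/(2\varrho)}+\Phi((\log m)^{1/2})^m$, which is smaller than any power of $1/n$. The same applies to $-\zeta_x(\chi)$.

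Consequently there is a $c_1>0$, depending only on $\psi$ and $\gamma$, with the following property. With probability tending to one, each of $\pm\zeta_x(\chi)$ exceeds $3c_1(\log n)^{1/2}$ at some grid point within $bR^{-1/2}$ of every $y\in T_n$. Over such distances, $\zeta_x(v)$ varies on the grid by $O_P(R^{-1/2}\log^{3/2}n)$, uniformly.

Let $F$ be the standard exponential distribution. By Lemma 3.3, $G_x(\chi)-\zeta_x(\chi)$ has standard deviation at most $C_2\vartheta+o(1)$, with $C_2$ independent of $\vartheta$. Fix $\vartheta$ so that $5C_2\vartheta<c_1$. Take $y$ to be a maximizer of $|\zeta_y(v)|$, and choose the nearby grid point at which $\zeta_x(\chi)$ is large with the same sign. By (5.2), with probability tending to one,
$$\max_{T_n}|G_x|\ge S+2c_1a(\log n)^{1/2}.\tag{5.3}$$

*The sparse sample.* Now let $F$ be exponential with rate $\rho$, so that $f\le\rho$. By (3.6), replacing $g_x^\chi$ by $g(s)=\chi((x-s)/b)f(x)^{-1/2}$ changes the standard deviation of $V_x(\chi)$ by $O(b)$. Let $d(t)$ be the distance from $t$ to $\mathcal N\cup\mathcal P\cup\{0,K'\}$. The three intervals involved in $D_t\Psi_\epsilon(g;\cdot)$ have length at least $d(t)$. Hence (5.1) gives
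$$|D_t\Psi_\epsilon|\le C_3f(x)^{-1/2}\min\{1,\ b/(Rd(t))\}\,1\{|t-x|\le2b\},$$
where $C_3$ depends only on $\psi$.

The integral of the squared minimum over $|t-x|\le2b$ is at most $4b/R$ times the number of points of $\mathcal N\cup\mathcal P\cup\{0\}$ within $3b$ of $x$. By regularity, this number has mean at most $(6\rho+o(1))nb$. Since $f(t)/f(x)\to1$ uniformly in this range, (3.5) yields
$$\operatorname{Var}G_x(\chi)\le24C_3^2\rho/\vartheta+o(1).$$
For small enough $\rho$, (5.2) now shows that, with probability tending to one,
$$\max_{T_n}|G_x|\le S+c_1a(\log n)^{1/2}.\tag{5.4}$$

Along $n_j$, the quantity $\beta_nc_1a(\log n)^{1/2}$ tends to some $d_0>0$. Suppose that one sequence $\alpha_n$ satisfied (1.1) under both distributions. By Section 3, it would also center both Gaussian maxima. Then (5.3) and (5.4) would give $\exp(-2e^{-z-d_0})\le\exp(-2e^{-z})$, which is false. □

Finally, suppose that the hypotheses of Theorem 5.1(i) hold, that $w$ is symmetric, that $r$ is twice continuously differentiable on $[0,K']$, and that $\gamma>1/5$. Then $r_n^*-r=O(b_n^2)$ uniformly on $[b_n,K]$. Both the normalized bias and the error of $\bar r_n/\bar F_n$ as an estimate of $r/\bar F$ are of the order of a negative power of $n$, in probability. Thus the band
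$$\bar r_n(x)\pm\Big(\frac{\bar r_n(x)}{nb_n\bar F_n(x)}\Big)^{1/2}\Big(\alpha_n+\frac z{\beta_n}\Big),\qquad b_n\le x\le K,$$
covers $r$ with probability tending to $\exp(-2e^{-z})$.

The window $1_E/|E|$ of Section 1 has $\omega(t)^2\le C\{t+\sum_j\min(8^{-j},t)\}=O(t\log(1/t))$. The band is therefore valid for this window, even though the Rice–Rosenblatt estimates vanish on a dense open set.
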